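\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\dt{\partial_t}
\def\dx{\partial_x}
\def\RR{\mathbb{R}}
\def\VV{\mathbb{V}}
\def\KK{\mathbb{K}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}
\def\V{\mathcal{V}}
\def\Vi{{\V_{0}}}
\def\Vb{{\V_{\partial}}}
\numberwithin{equation}{section}

\title[Reduced models for damped waves on networks]{A short proof of structure preservation\\ for compatible reduced models\\ of damped waves on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit a theorem of Egger, Kugler, Liljegren-Sailer, Marheineke, and Mehrmann on linear pressure waves in a finite connected pipe network with at least one port and with friction in every pipe. It states that reduced Galerkin models satisfying certain compatibility conditions are well-posed, conserve mass, dissipate energy, and have unique steady states which are exponentially stable, uniformly in the discretization. We give an elementary and self-contained proof. Exponential stability follows by testing the momentum equation with a time integral of the flux, which has to be estimated at the initial time only. No saddle point theory, orthogonal splitting, compactness argument, or small parameter is needed. The proof also bounds the half-life of the energy explicitly in terms of the coefficients and the total length of the network.
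\end{abstract}

\maketitle

\begin{quote}
\noindent
{\small {\bf Keywords:} damped wave equation, networks, model reduction, Galerkin projection, uniform exponential stability}
\end{quote}

\begin{quote}
\noindent
{\small {\bf AMS-classification (2020):} 35B40, 35L50, 35R02, 65L80, 65M60}
\end{quote}

\section{Introduction}

We consider a damped linear hyperbolic system for the pressure and the mass flux in a network of pipes. Its solutions obey balance laws for mass and energy and, for constant boundary pressures, approach an equilibrium exponentially fast. Egger, Kugler, Liljegren-Sailer, Marheineke, and Mehrmann \cite[Theorem~5.5 and Appendix]{EKLMM} showed that a Galerkin discretization followed by model reduction retains these features if the approximation spaces are compatible, and that the decay constants do not depend on these spaces. The purpose of this note is to give a simpler proof of their theorem.

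The substantial part of the theorem is the uniform decay. In \cite{EKLMM}, it is obtained by translating the reduced model to function spaces and invoking the results of Egger and Kugler \cite{EK}. These rest on Brezzi's theory, a generalized Poincar\'e inequality proven by compactness, a modified energy for the time derivatives, and a final integration in time.

The simplest later proofs that we know of concern abstract damped wave equations. The closest to ours is that of Egger, Kurz, and L\"oscher \cite[Section~3]{EKL}. They integrate both solution components in time, starting from the solution of a saddle point problem. To control the primitive of the damped component at all times, they split it orthogonally and treat one part by a Poincar\'e inequality and the other by the integrated equation. A modified energy then decays under two smallness conditions on a parameter. Waurick \cite{Waurick}, building on \cite{Trostorff}, works in the frequency domain and uses a Helmholtz decomposition, a Schur complement, resolvent estimates, and the Gearhart--Pr\"uss theorem. To apply either result to reduced models, one must in addition bound a discrete Poincar\'e constant uniformly.

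We also use a primitive of the flux, but we do not estimate it along the trajectory. When the momentum equation is tested with this primitive, the friction term is the time derivative of a square. We keep this square in the functional, where it absorbs the only term of indefinite sign. A bound for the primitive is then needed at the initial time alone, and it comes from transporting the mass in each pipe along a path to a port. This removes the saddle point problem, the splitting, and the small parameter. Existence and uniqueness of steady states become a consequence of the decay.

The individual devices are not new. The product of the flux with its primitive appears in \cite{EK,EKL}. The use of time integrals goes back to Morawetz \cite{Morawetz}. Keeping the damping term as an exact derivative is customary on unbounded domains, where it yields algebraic decay; see \cite{IM,IT}. The step from an integral bound to exponential decay is classical \cite{Datko,Komornik}, and our construction of a flux with given derivative is an explicit version of that in \cite[Lemma~4.4]{EK}. Our contribution is to combine these devices into a direct proof of the whole theorem.

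\medskip

The note is organized as follows. Section~\ref{sec:model} introduces the models and the properties to be proven. Part~I establishes these properties on the algebraic level. Part~II shows that the constants are independent of the discretization and ends with the complete statement, Theorem~\ref{thm:main}. None of the results cited above is used in the proofs.

\section{Model problem and assumptions} \label{sec:model}

We first recall the setting of \cite{EKLMM} and keep its labels for the assumptions and properties.

\subsection{Model problem}

Let $(\V,\E)$ be a finite connected directed graph. Each edge, or pipe, $e$ joins two distinct vertices and is identified with an interval $[0,l^e]$. The total length is $\ell=\sum_e l^e$. The vertices of degree one form the set $\Vb \ne \emptyset$ of ports, and the others form the set $\Vi$ of junctions. We put $n^e(v)=-1$ if $e$ starts at $v$ and $n^e(v)=1$ if $e$ ends at $v$.

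The scalar product of $L^2(\E)$ is denoted by $(\cdot,\cdot)$. The space $H^1(\E)$ consists of the functions that are of class $H^1$ on every pipe, and $\dx$ is taken pipe by pipe. For $q \in H^1(\E)$ we write
\begin{align*}
[nq](v)=\sum\nolimits_{e \ni v} n^e(v) q^e(v), \qquad v \in \Vi.
\end{align*}
The pressure $p$ and the mass flux $q$ satisfy
\begin{align} \label{eq:pde}
a \dt p + \dx q = 0, \qquad b \dt q + \dx p + d q = 0, \qquad [nq]=0,
\end{align}
with $p$ continuous across the junctions and equal to the input $u_v$ at each port $v$. The output at the port is $y_v=-n^e(v)q^e(v)$. The coefficients $a,b,d$ are positive and constant on each pipe.

\subsection{Full order model}

The starting point for the reduction is a system
\begin{align} \label{eq:full}
M_1 \dot x_1 + G x_2 = 0, \qquad
M_2 \dot x_2 - G^\top x_1 + D x_2 - N^\top x_3 = B_2 u, \qquad
N x_2 = 0
\end{align}
with output $y=B_2^\top x_2$, whose matrices satisfy
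\begin{itemize}
\item[(A0)] $M_1$, $M_2$, $D$ are symmetric positive definite, and $[G^\top,N^\top]$ is injective.
\end{itemize}
We write $\|x\|_M^2=x^\top M x$ and denote null spaces by $\N(\cdot)$. The total mass is $o_1^\top M_1 x_1$, where $o_1$ represents the constant function one. The only property of this vector that we need is
\begin{align} \label{eq:gauss}
o_1^\top G x_2 = -\sum\nolimits_{v \in \Vb} (B_2^\top x_2)_v \qquad \text{for all } x_2 \in \N(N),
\end{align}
and it is used for the conservation of mass alone.

We call \eqref{eq:full} a \emph{compatible Galerkin approximation} if it arises as follows. Take finite dimensional spaces $P_h \subset L^2(\E)$ and $Q_h \subset H^1(\E)$ with
\begin{align} \label{eq:comp}
1 \in P_h, \qquad \dx Q_h = P_h, \qquad 1^e \in Q_h \quad \text{for all } e \in \E,
\end{align}
where $1^e$ is the indicator function of $e$. If $x_1,\tilde x_1$ and $x_2,\tilde x_2$ are the coordinate vectors of $p,\tilde p \in P_h$ and $q,\tilde q \in Q_h$ in some bases, the matrices are given by
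\begin{align*}
\tilde x_1^\top M_1 x_1 &= (a p,\tilde p), &
\tilde x_2^\top M_2 x_2 &= (b q,\tilde q), &
\tilde x_2^\top D x_2 &= (d q,\tilde q), \\
\tilde x_1^\top G x_2 &= (\dx q,\tilde p), &
N x_2 &= [nq], &
(B_2^\top x_2)_v &= -n^e(v) q^e(v).
\end{align*}
An example is the mixed finite element method with piecewise constant pressures and piecewise linear fluxes that are continuous on each pipe.

\subsection{Reduced model and compatibility conditions}

Let $V_1,V_2$ be matrices of full column rank with ranges $\VV_1,\VV_2$. Put $\widehat M_i=V_i^\top M_i V_i$, $\widehat D=V_2^\top D V_2$, $\widehat G=V_1^\top G V_2$, $\widehat N=N V_2$, and $\widehat B_2=V_2^\top B_2$. The reduced model reads
\begin{align}
\widehat M_1 \dot z_1 + \widehat G z_2 &= 0, \label{eq:red1}\\
\widehat M_2 \dot z_2 - \widehat G^\top z_1 + \widehat D z_2 - \widehat N^\top z_3 &= \widehat B_2 u, \label{eq:red2}\\
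\widehat N z_2 &= 0, \label{eq:red3}
\end{align}
with output $\widehat y=\widehat B_2^\top z_2$. The compatibility conditions are
\begin{itemize}\itemsep0.5ex
\item[(A1)] $o_1 \in \VV_1$;
\item[(A2)] $M_1 \VV_1 = G \VV_2$;
\item[(A3)] $\N(G) \subset \VV_2$ and $N \N(G)=\RR^{\Vi}$.
\end{itemize}

\subsection{Basic properties}

By (A1) we can write $o_1=V_1 \widehat o_1$. With $x_i=V_i z_i$, the mass and the energy of the reduced model are
\begin{align*}
m = \widehat o_1^\top \widehat M_1 z_1 = o_1^\top M_1 x_1
\qquad \text{and} \qquad
E = \tfrac12 \big( \|x_1\|_{M_1}^2 + \|x_2\|_{M_2}^2 \big).
\end{align*}
Besides well-posedness, we have to prove the following.
\begin{itemize}\itemsep0.5ex
\item[(P1)] \emph{Conservation of mass:} $\dot m = \sum_{v \in \Vb} \widehat y_v$.
\item[(P2)] \emph{Port-Hamiltonian energy balance:} $\dot E = -\|x_2\|_D^2 + \widehat y^\top u$.
\item[(P3)] \emph{Exponential stability:} for $u \equiv 0$ and $t \ge s \ge 0$, one has $E(t) \le C e^{-\gamma(t-s)} E(s)$.
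\item[(P4)] \emph{Steady states:} for constant $u$ there is exactly one steady state, and every solution converges to it exponentially.
\end{itemize}
The constants $C,\gamma>0$ should be independent of the solution, of $V_1$ and $V_2$, and, for compatible Galerkin approximations, also of $P_h$ and $Q_h$.

\section*{Part I: The algebraic level}

Throughout this part, (A0)--(A3) are assumed, and the origin of the matrices plays no role.

\section{Properties of the reduced model} \label{sec:algebraic}

\subsection{Well-posedness and balance laws}

Let $\KK=\VV_2 \cap \N(N)$ be the space of reduced fluxes that satisfy the junction conditions.

\begin{lemma}[Well-posedness and balance laws] \label{lem:basic}
For continuous $u$ and initial values $z_1(0)$, $z_2(0)$ with $\widehat N z_2(0)=0$, the system \eqref{eq:red1}--\eqref{eq:red3} has a unique solution on $[0,\infty)$, with $z_1,z_2$ of class $C^1$ and $z_3$ continuous. It depends continuously on the data. The functions $x_i=V_i z_i$ satisfy $x_2(t) \in \KK$ and
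\begin{align}
M_1 \dot x_1 + G x_2 &= 0, \label{eq:mass}\\
w^\top (M_2 \dot x_2 + D x_2) - x_1^\top G w &= w^\top B_2 u \qquad \text{for all } w \in \KK. \label{eq:momentum}
\end{align}
Moreover, (P2) holds, and \eqref{eq:gauss} implies (P1).
\end{lemma}

\begin{proof}
By (A3), $\widehat N$ is surjective, so $S=\widehat N \widehat M_2^{-1} \widehat N^\top$ is invertible. For the given initial values, \eqref{eq:red3} is equivalent to $\widehat N \dot z_2=0$, which in view of \eqref{eq:red2} means
\begin{align} \label{eq:multiplier}
z_3 = -S^{-1} \widehat N \widehat M_2^{-1} \big( \widehat G^\top z_1 - \widehat D z_2 + \widehat B_2 u \big).
\end{align}
Inserting this into \eqref{eq:red2} leaves a linear ordinary differential equation with constant coefficients for $(z_1,z_2)$, which proves well-posedness. If there are no junctions, nothing has to be eliminated.

By (A2), we have $M_1 \dot x_1 + G x_2 = M_1 V_1 \xi$ for some $\xi$. Equation \eqref{eq:red1} says that $\widehat M_1 \xi=0$, and \eqref{eq:mass} follows. For $w=V_2 \zeta \in \KK$ we have $\widehat N \zeta=0$, so multiplying \eqref{eq:red2} by $\zeta^\top$ gives \eqref{eq:momentum}. To obtain (P2), multiply \eqref{eq:mass} by $x_1^\top$ and add \eqref{eq:momentum} with $w=x_2$. To obtain (P1), multiply \eqref{eq:mass} by $o_1^\top$ and use \eqref{eq:gauss}.
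\end{proof}

Equation \eqref{eq:mass} expresses the local conservation of mass for compatible spaces; cf.\ \cite{LM}.

\subsection{Exponential stability}

We fix two constants $\tau,\kappa>0$ of the full order model. The first is such that
\begin{align} \label{eq:tau}
\|w\|_{M_2}^2 \le \tau \|w\|_D^2 \qquad \text{for all } w.
\end{align}
The second is such that for every vector $x_1$ there is a vector $w$ with
\begin{align} \label{eq:kappa}
G w = -M_1 x_1, \qquad N w = 0, \qquad \|w\|_D^2 \le \kappa \|x_1\|_{M_1}^2.
\end{align}
Both exist by (A0), since $D$ is positive definite and the map $w \mapsto (Gw,Nw)$ is surjective and thus has a linear right inverse. The next lemma is the core of the proof.

\begin{lemma}[Exponential stability] \label{lem:decay}
Let $u \equiv 0$ and $T=2\kappa+3\tau$. Then $E(s+T) \le \frac12 E(s)$ for all $s \ge 0$, and (P3) holds with $C=2$ and $\gamma=(\ln 2)/T$.
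\end{lemma}

\begin{proof}
Choose $w_s$ according to \eqref{eq:kappa} for the vector $x_1(s)$. By (A2) we have $G w_s \in G \VV_2$, and hence $w_s \in \VV_2 + \N(G) = \VV_2$ by (A3). Therefore
\begin{align*}
w(t) = w_s + \int_s^t x_2(t') \, dt'
\end{align*}
lies in $\KK$, and $G w(t) = -M_1 x_1(t)$ by \eqref{eq:mass}. Testing \eqref{eq:momentum} with $w(t)$ and using $\dot w=x_2$, we get
\begin{align} \label{eq:virial}
\frac{d}{dt} \Big( w^\top M_2 x_2 + \tfrac12 \|w\|_D^2 \Big) = \|x_2\|_{M_2}^2 - \|x_1\|_{M_1}^2.
\end{align}
By (P2) and \eqref{eq:tau}, we also have $2\tau \dot E \le -2\|x_2\|_{M_2}^2$. Adding the two relations shows that
\begin{align*}
F = 2\tau E + w^\top M_2 x_2 + \tfrac12 \|w\|_D^2
\qquad \text{satisfies} \qquad
\dot F \le -2E.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:tau},
\begin{align*}
|w^\top M_2 x_2| \le \|w\|_D \sqrt{2\tau E} \le \tfrac12 \|w\|_D^2 + \tau E.
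\end{align*}
Hence $F \ge 0$ at all times, and $F(s) \le \|w_s\|_D^2 + 3\tau E(s) \le T E(s)$ by \eqref{eq:kappa}. Since $E$ is non-increasing,
\begin{align*}
2T E(s+T) \le 2 \int_s^{s+T} E(t) \, dt \le F(s) - F(s+T) \le T E(s).
\end{align*}
As $s$ was arbitrary, iteration gives $E(t) \le 2^{-\lfloor (t-s)/T \rfloor} E(s) \le 2 e^{-\gamma(t-s)} E(s)$.
\end{proof}

\subsection{Steady states}

The stationary problem now requires no analysis of its own.

\begin{lemma}[Steady states] \label{lem:steady}
The reduced model has property (P4).
\end{lemma}

\begin{proof}
The stationary problem is a square linear system for $(z_1,z_2,z_3)$. A solution for $u=0$ is a trajectory with constant energy. Thus $z_1=0$ and $z_2=0$ by Lemma~\ref{lem:decay}, and $z_3=0$ by \eqref{eq:multiplier}. The system is therefore uniquely solvable for every $u$. The difference between a trajectory and the steady state solves the problem with zero input, so all its components decay exponentially by Lemma~\ref{lem:decay} and \eqref{eq:multiplier}.
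\end{proof}

\section*{Part II: Independence of the discretization}

The constants $\tau$ and $\kappa$ do not involve $V_1$ and $V_2$. It remains to bound them independently of the spaces $P_h$ and $Q_h$.

\section{Uniform bounds for Galerkin approximations} \label{sec:uniform}

\subsection{Fluxes with prescribed derivative}

For every vertex $v$, choose a shortest path from $v$ to a port, disregarding the orientation of the pipes. The path is empty if $v$ is a port. Let $\chi_v$ be the unit flow along this path: it equals $1$ on the pipes traversed forwards, $-1$ on those traversed backwards, and $0$ elsewhere. At an intermediate vertex of the path, inflow and outflow cancel, so that
\begin{align} \label{eq:path}
[n\chi_v](v') = -\delta_{v v'} \qquad \text{for all } v' \in \Vi.
\end{align}

\begin{lemma}[Transport to a port] \label{lem:flux}
For every $f \in L^2(\E)$ there exists $r \in H^1(\E)$ with
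\begin{align*}
\dx r = f, \qquad [nr]=0, \qquad \|r\|_{L^2} \le \ell \, \|f\|_{L^2}.
\end{align*}
\end{lemma}

\begin{proof}
For a pipe $e$ ending at the vertex $v$, define
\begin{align*}
r_e = 1^e \int_0^x f^e(x') \, dx' + \chi_v \int_0^{l^e} f^e(x') \, dx'.
\end{align*}
Then $\dx r_e = 1^e f$, and $[n r_e]=0$ by \eqref{eq:path}. The path from $v$ can contain $e$ only as its first pipe, traversed backwards. Every value of $r_e$ is therefore zero or, up to sign, the integral of $f$ over a subinterval of $e$. Hence $r=\sum_e r_e$ satisfies $|r| \le \|f\|_{L^1} \le \ell^{1/2} \|f\|_{L^2}$ pointwise and has the required properties.
\end{proof}

\subsection{Bounds for the constants}

Let $a_{\max}$ and $d_{\max}$ be the largest values of $a$ and $d$.

\begin{lemma}[Uniform constants] \label{lem:uniform}
Every compatible Galerkin approximation satisfies (A0) and \eqref{eq:gauss}, and \eqref{eq:tau}--\eqref{eq:kappa} hold with
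\begin{align} \label{eq:constants}
\tau = \max\nolimits_{e \in \E} b^e/d^e
\qquad \text{and} \qquad
\kappa = a_{\max} d_{\max} \ell^2.
\end{align}
\end{lemma}

\begin{proof}
The properties of $M_1$, $M_2$, $D$ and the bound \eqref{eq:tau} are immediate from the definitions. Identity \eqref{eq:gauss} is the fundamental theorem of calculus, summed over the pipes.

Let $x_1$ represent $p \in P_h$, let $f$ be the $L^2$-projection of $-ap$ onto $P_h$, and take $r$ from Lemma~\ref{lem:flux}. Since $\dx r \in P_h = \dx Q_h$, the function $r$ differs from an element of $Q_h$ by a constant on each pipe. Thus $r \in Q_h$ by \eqref{eq:comp}. Its coordinate vector $w$ satisfies $Gw=-M_1 x_1$, $Nw=0$, and
\begin{align*}
\|w\|_D^2 = (d r,r) \le d_{\max} \ell^2 \|ap\|_{L^2}^2 \le \kappa \, (ap,p) = \kappa \|x_1\|_{M_1}^2.
\end{align*}
This proves \eqref{eq:kappa} and shows that the restriction of $G$ to $\N(N)$ is surjective. The matrix $N$ is surjective by \eqref{eq:path}, because $\chi_v \in Q_h$. Hence $w \mapsto (Gw,Nw)$ is surjective, which is the remaining part of (A0).
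\end{proof}

\subsection*{Summary}

Collecting the lemmas, we obtain the theorem of \cite{EKLMM} with explicit constants.

\begin{theorem} \label{thm:main}
Let $V_1$, $V_2$ have full column rank and satisfy (A1)--(A3).
\begin{itemize}\itemsep0.5ex
\item[(i)] If (A0) holds, then the reduced model \eqref{eq:red1}--\eqref{eq:red3} is well-posed in the sense of Lemma~\ref{lem:basic} and satisfies (P2)--(P4), with $C$ and $\gamma$ independent of $V_1$ and $V_2$. It satisfies (P1) whenever the full order model obeys the mass identity \eqref{eq:gauss}.
\item[(ii)] If the full order model is a compatible Galerkin approximation, then the reduced model is well-posed and satisfies (P1)--(P4) with
\begin{align*}
C=2 \qquad \text{and} \qquad
\gamma = \frac{\ln 2}{2\, a_{\max} d_{\max} \ell^2 + 3 \max_{e} b^e/d^e}.
\end{align*}
With the same constants, (P3) holds for the energy $\frac12 (ap,p)+\frac12 (bq,q)$ of every classical solution of the network problem \eqref{eq:pde} with $u \equiv 0$.
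\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemmas~\ref{lem:basic}--\ref{lem:steady}, and Lemma~\ref{lem:uniform} then gives the first assertion of (ii). For the second, let $p,q \in C^1([0,\infty);L^2(\E)) \cap C([0,\infty);H^1(\E))$ be a classical solution with $u \equiv 0$. The first equation in \eqref{eq:pde} takes the place of \eqref{eq:mass}. Integration by parts in the second gives the analogue of \eqref{eq:momentum},
\begin{align*}
(b \dt q + d q, w) - (p,\dx w) = 0 \qquad \text{for all } w \in H^1(\E) \text{ with } [nw]=0.
\end{align*}
The choice $w=q$ yields $\dot E=-(dq,q)$. Lemma~\ref{lem:flux} with $f=-ap(s)$ provides $w_s$ with $(d w_s,w_s) \le 2\kappa E(s)$. The function $w(t)=w_s+\int_s^t q \, dt'$ then satisfies $[nw]=0$ and $\dx w=-ap$, and the proof of Lemma~\ref{lem:decay} applies unchanged from \eqref{eq:virial} on, with the weights $a,b,d$ in place of $M_1,M_2,D$.
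\end{proof}

\begin{remark}[Basis construction]
The construction in \cite[Sections~4--5]{EKLMM} returns bases of a space $\VV_1 \ni o_1$ and of $\VV_2=\N(G)+R\,\VV_1$, where $R x_1$ is the minimum-norm solution of $Gw=M_1 x_1$, $Nw=0$. Conditions (A1), (A2), and the first half of (A3) are evident from this description, and the second half of (A3) follows from (A0). The theorem therefore covers these bases, whatever the outcome of the preceding Krylov iteration.
\end{remark}

\begin{remark}[The weight in (A2)]
Let $P_H$ and $Q_H$ be the function spaces represented by $\VV_1$ and $\VV_2$. For the mixed finite element method, (A2) means $\dx Q_H = a P_H$, while the appendix of \cite{EKLMM} works with $\dx Q_H=P_H$. The two conditions differ, for instance, if $P_H=\operatorname{span}\{1\}$ and $a$ varies from pipe to pipe. Our proof uses (A2) as it stands. A pair $P_H,Q_H$ satisfying the unweighted conditions \eqref{eq:comp} is covered as well: regard it as the full order model and let $V_1,V_2$ be identity matrices.
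\end{remark}

\section{Discussion}

The decay estimate rests on the energy balance, the identity \eqref{eq:virial}, and the bound \eqref{eq:kappa}. This bound takes over the role of the inf-sup, Poincar\'e, and closed range estimates in \cite{EK,EKL,Waurick}. Here it is proven by an explicit formula and used once per time interval. It passes to the reduced model without loss, because (A2) and (A3) force $\VV_2$ to contain every $w$ with $Gw \in M_1 \VV_1$. The resulting rate depends on the geometry only through the total length, and its evaluation requires no eigenvalue problem for a Poincar\'e constant, such as the one solved in \cite{SLM}. We have not tried to optimize the numerical factors.

Two features of the model are essential for the argument. Friction must act in every pipe, so that $\tau$ is finite, and $D$ must be symmetric, so that $w^\top D \dot w$ is an exact derivative. The non-symmetric damping operators admitted in \cite{Waurick} are therefore outside its scope.

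\end{document}
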